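# THE OPTIMAL WORST-CASE RATE OF CONVERGENCE FOR CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider cupped conic functions of $n$ variables whose numerator has condition number at most $\kappa$, the initial distance to the minimizer being normalized. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. After $N\le n-2$ evaluations or perfect steps, every deterministic method has a worst-case error of at least $\rho^{N+1}/720$. Two truncated conjugate gradient cycles attain the order $\rho^N$, while the order for quadratic functions is $\rho^{2N}$. Randomization does not improve the rate when $n/N$ is sufficiently large. For a known linear function $l$, we also determine the optimal rate for the cupped functions $\tilde F l^k$ and, locally, for smooth models whose level curves have a contact of finite order with a parabola.

**Keywords:** Unconstrained optimization, conic functions, conjugate gradient methods, lower bounds.

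**AMS classification:** 65K10, 90C60.

## 1. INTRODUCTION

Let a quadratic function have a positive definite Hessian matrix with condition number at most $\kappa>1$, and let

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The method of Hestenes and Stiefel [8] minimizes it in $n$ steps, and its first $N$ steps multiply the error in the function value by at most $4\rho^{2N}$. Nemirovsky and Yudin [14] showed that the resulting number of steps has the optimal order. Chou [4] proved that Krylov information is optimal up to a factor of two, and Nemirovsky [13] removed this factor for important classes of problems when $N\le(n-3)/2$. Lower bounds for randomized methods were given by Braverman et al. [3] and, recently, by Dereziński, Epperly and Meyer [6] and Shamir [15].

Davidon [5] proposed the conic functions $\tilde F/l^2$, with $\tilde F$ quadratic and $l$ linear, as a more flexible model. Gourgeon and Nocedal [7] and Lukšan [10] carried the finite termination property over to them. Lukšan also treated the functions $\tilde F l^k$ and $\varphi(\tilde F,l)$, see [10], [11]. His basic algorithm takes $n$ perfect steps in the regular case. In the singular case it performs two cycles on parallel hyperplanes and then one line search. We know of no earlier lower bound for conic functions other than those inherited from quadratic functions.

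We determine how many of these steps can be saved if an error $\varepsilon$ is tolerated. With the normalization of Section 2, the optimal worst-case number of steps of a deterministic method is

$$\min\Big\{n,\ \frac{\log(1/\varepsilon)+O(1)}{\log(1/\rho)}\Big\}+O(1),$$

where the constants are absolute. The leading term in $\varepsilon$ is twice that for quadratic functions. Thus the second cycle, which serves in [10] only for an exceptional case, represents a cost that no method can avoid. Moreover, $k=-2$ is the only exponent for which the cupped functions $\tilde F l^k$ have a worse rate than quadratic functions.

Section 2 fixes the class of methods and reduces the problem to one variable. The lower bound is derived in Section 3. Section 4 gives an algorithm which attains it, and shows that conjugate gradients after a collinear scaling do not. Section 5 deals with randomized methods and Section 6 with other model functions.

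## 2. CONIC FUNCTIONS AND THEIR PROFILES

We place the initial point at the origin of $R_n$ and write

$$\tilde F(x)=f_0-b^Tx+\tfrac12x^TGx,\qquad l(x)=l_0+c^Tx,$$

where $G$ is positive definite. We denote the Euclidean and spectral norms by $\|\cdot\|$ and put $\|x\|_G^2=x^TGx$. For real $k$ and $l_0>0$, consider

$$F(x)=\tilde F(x)\,l^k(x),\qquad x\in X=\{x: l(x)>0\}.\tag{2.1}$$

The conic functions correspond to $k=-2$. We call $F$ *cupped* if it has exactly one stationary point $x^*$ and this point is its global minimizer. The *error* of a point $x$ is $F(x)-F(x^*)$. Put

$$D=\tfrac12\,l^k(x^*)\,\|x^*\|_G^2 .$$

If $c=0$, then $D$ is the error of the initial point. Let $\mathcal C_k$ be the class of cupped functions (2.1) such that $D\le1$ and the condition number of $G$ is at most $\kappa$.

An *$N$-step method* is given $k,\kappa,f_0,b,l_0,c$. It chooses vectors $v_1,\dots,v_N$ and receives the product $Gv_i$ after each choice. Then it returns a point $\hat x\in X$. Every choice may depend arbitrarily on all previous information. We denote by $E_k(N)$ the infimum, over deterministic $N$-step methods, of the worst error on $\mathcal C_k$.

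An evaluation of $F$ and its gradient at $x$ requires only the product $Gx$. A perfect line search from a point already reached, in a direction $s$, requires only $Gs$. Hence our lower bounds cover all methods which use $N$ evaluations or perfect steps. Conversely, if $l$ is known, each product can be obtained from one evaluation in addition to that at the origin. For a conic function, $l/l_0$ is found from three evaluations by Lemmas 2.1 and 2.2 of [10].

Suppose that $c\ne0$. Let $B=[b,c]$ and $M=(m_{ij})=B^TG^{-1}B$, and put

$$\bar f=f_0-\tfrac12m_{11},\qquad \bar l=l_0+m_{12},\qquad u=\frac{G^{-1}c}{m_{22}},$$

$$x(t)=G^{-1}b+(t-\bar l)u,\qquad q(t)=\bar f+\frac{(t-\bar l)^2}{2m_{22}} .$$

The line $x(t)$ is that of Lemma 3.2 in [10]. We call it the *axis*. Note that $q''=\|u\|_G^2=1/m_{22}$.

**Lemma 2.1.** *If $l(x)=t$, then*

$$\tilde F(x)=q(t)+\tfrac12\|x-x(t)\|_G^2.\tag{2.2}$$

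*Furthermore,*

$$\|x(t)\|_G^2=\|x(l_0)\|_G^2+(t-l_0)^2\|u\|_G^2,\qquad \|x(l_0)\|_G^2\le m_{11}.\tag{2.3}$$

*Let $F=\varphi(\tilde F,l)$ with $\partial\varphi/\partial\tilde F>0$, and define its profile by $h(t)=\varphi(q(t),t)$. Then $F(x)\ge h(l(x))$, with equality on the axis. The stationary points of $F$ are the points $x(t)$ with $h'(t)=0$.*

Proof. We have $l(x(t))=t$, and the gradient of $\tilde F$ at $x(t)$ is $q'(t)c$. This gives (2.2). Since $c^Tx(l_0)=0$, the vectors $x(l_0)$ and $u$ are conjugate. This gives the equality in (2.3), and the inequality follows on setting $t=\bar l$. At a stationary point of $F$, the gradient of $\tilde F$ is a multiple of $c$, so the point lies on the axis. There the gradient of $F$ equals $h'(t)c$. □

The next lemma describes two types of conic functions which have nearly the same coefficients but distant minimizers. Let

$$M^0=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.$$

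**Lemma 2.2.** *Let $k=-2$, $0<\beta\le0.1$ and $J\in\{1,3\}$. Suppose that the entries of $M-M^0$ are at most $0.1$ in absolute value, and that*

$$2\beta\le\bar f\le2.1\beta,\qquad J\beta\le\bar l\le(J+0.1)\beta .$$

*Then $l_0>0$, $F$ is cupped and $D\le1$. The error of $x\in X$ is at least $\beta/72$ if $J=1$ and $l(x)\le12/5$, and also if $J=3$ and $l(x)\ge12/5$.*

Proof. The profile $q(t)/t^2$ is a quadratic polynomial in $1/t$, namely

$$h(t)=h(t^*)+q(0)\Big(\frac1t-\frac1{t^*}\Big)^2,\qquad t^*=\frac{2m_{22}\bar f}{\bar l}+\bar l,\qquad q(0)\ge2\beta .$$

Hence $F$ is cupped. If $J=1$, then $t^*>3.6/1.1>3$. If $J=3$, then $t^*\le1.54+0.31<2$. In both cases named in the lemma we get $|1/l(x)-1/t^*|\ge1/12$, so the error is at least $2\beta/144$.

Since $l_0=\bar l-m_{12}$ and $t^*\ge1.16+\bar l$, we have $0.9\le l_0<t^*$ and $w=1/t^*<0.9$. By (2.3),

$$D\le\tfrac12\big(2.1w^2+(1-0.9w)^2/0.9\big).$$

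The right-hand side is convex in $w$ and is less than one at $w=0$ and $w=0.9$. □

We shall pass from one type to the other by means of the following observation.

**Lemma 2.3.** *Let $R=[r_1,r_2]$ be a nonsingular matrix of order two, and put $\Delta=|\det R|$ and $\omega=r_1^Tr_2/\|r_1\|^2$. There is a symmetric matrix $Z_R$ such that $\|Z_R\|=1$ and*

$$R^TZ_RR=\Delta\begin{pmatrix}0&1\\1&2\omega\end{pmatrix}.$$

Proof. There are orthonormal vectors $p_1,p_2$ such that

$$r_1=\|r_1\|p_1,\qquad r_2=\omega r_1+\frac{\Delta}{\|r_1\|}\,p_2.\tag{2.4}$$

Take $Z_R=p_1p_2^T+p_2p_1^T$. □

## 3. THE BASIC LOWER BOUND

As in [14], we choose the products while the method is running and fix $G$ only afterwards. We keep a whole matrix interval consistent with the answers, an idea which goes back to Krein's theory of extensions [9]. The following lemma makes it possible to use up only one dimension per step, instead of the usual two. Put $\lambda=1-\rho^2$.

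**Lemma 3.1.** *Let $y,e,v\in R_n$, with $y$ and $e$ linearly independent. There are a basis $d,\bar y$ of the span of $y,e$ and numbers $a,r$ such that*

$$\bar y^Tv=0,\qquad y=ad+r\bar y,\qquad \lambda a^2+r^2=1,\qquad \rho\le r\le1,$$

*and such that the matrix*

$$dd^T+s\,\bar y\bar y^T-s\,yy^T-s^2ee^T\tag{3.1}$$

*is positive semidefinite for $s=1-\rho$ and negative semidefinite for $s=1+\rho$.*

Proof. For $-1\le a\le1$, put $r=\sqrt{1-\lambda a^2}$ and define $d,\bar y$ by

$$y=ad+r\bar y,\qquad e=\frac{\rho-r}{\lambda}\,d+a\bar y .$$

The determinant of this system is $(1-r\rho)/\lambda>0$. The vector $\bar y$ is a positive multiple of $ae+(r-\rho)y/\lambda$, which equals $\pm e$ for $a=\pm1$. By continuity, some $a$ gives $\bar y^Tv=0$.

Let $\varsigma=\pm1$, $s=1-\varsigma\rho$ and $\bar s=1+\varsigma\rho$, so that $s\bar s=\lambda$. The coefficients of $dd^T$, $d\bar y^T+\bar yd^T$ and $\bar y\bar y^T$ in (3.1) are, respectively,

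$$1-\frac{1-r^2}{\bar s}-\frac{(\rho-r)^2}{\bar s^2}=\varsigma\rho\,\frac{(\varsigma+r)^2}{\bar s^2},$$

$$-sa\Big(r+\frac{\rho-r}{\bar s}\Big)=-\varsigma\rho\,sa\,\frac{\varsigma+r}{\bar s},$$

$$s(1-r^2)-s^2a^2=\varsigma\rho\,s^2a^2 .$$

Thus (3.1) equals $\varsigma\rho\,zz^T$, where $z=(\varsigma+r)d/\bar s-sa\bar y$. □

**Lemma 3.2.** *Let $n\ge N+2$ and let $B$ be an $n\times2$ matrix of rank two. Consider any deterministic rule for choosing $v_1,\dots,v_N$. There are a matrix $R$ of order two and positive definite matrices $G_Z$, indexed by the symmetric matrices $Z$ of order two with $\|Z\|\le1$, which have the following properties. Each $G_Z$ has condition number at most $\kappa$. The rule chooses the same vectors and receives the same products for all $Z$. Moreover,*

$$B^TG_Z^{-1}B=B^TB+\rho\,R^TZR,\tag{3.2}$$

$$R^TR\preceq B^TB,\qquad \det R^TR\ge\rho^{2N}\det B^TB,\tag{3.3}$$

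$$\|v_i-G_0^{-1}B\xi\|_{G_0}\ge\|R\xi\|\qquad(1\le i\le N,\ \xi\in R_2).\tag{3.4}$$

Proof. After $i$ steps we hold a basis $d_1,\dots,d_i,y_1,y_2,e_1,\dots,e_{n-2-i}$ of $R_n$. Put $Y=[y_1,y_2]$ and

$$K_i(s)=\sum_jd_jd_j^T+sYY^T+s^2\sum_je_je_j^T .$$

We maintain three conditions.

(a) All $y_j$ and $e_j$ are orthogonal to $v_1,\dots,v_i$.

(b) $K_i(1-\rho)\succeq(1-\rho)^2I$ and $K_i(1+\rho)\preceq(1+\rho)^2I$.

(c) $B=\sum_jd_j\alpha_j^T+YR$, where $\lambda\sum_j\alpha_j\alpha_j^T+R^TR=B^TB$ and $\det R^TR\ge\rho^{2i}\det B^TB$.

For $i=0$, take an orthonormal basis in which $y_1,y_2$ span the range of $B$.

Suppose that $v_i$ has been chosen, where $i\le N$. At least one vector $e_j$ remains. Multiplying $Y$ and $[e_1,e_2,\dots]$ from the right by orthogonal matrices, and adjusting $R$ accordingly, we make all their columns except $y_1,e_1$ orthogonal to $v_i$. This preserves (a)–(c). Now apply Lemma 3.1 to $y_1,e_1,v_i$, and replace $y_1,e_1$ by $\bar y$ and $d_i=d$. Conditions (a) and (b) follow from that lemma. The first row of $R$ is multiplied by $r\ge\rho$, and $\alpha_i^T$ is $a$ times the old first row, so (c) holds as well. We answer with the vector

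$$\lambda^{-1}\sum_{j\le i}d_jd_j^Tv_i .$$

After $N$ steps, put $W=\lambda(I+\rho Z)^{-1}$ and

$$\lambda G_Z=\sum_jd_jd_j^T+YWY^T+\sum_je_je_j^T .$$

The vectors $d_j$ with $j>i$ lie in the span of the vectors $y$ and $e$ held after step $i$. They are therefore orthogonal to $v_i$, and every answer equals $G_Zv_i$.

The eigenvalues of $W$ lie in $[1-\rho,1+\rho]$, so $K_N(1-\rho)\preceq\lambda G_Z\preceq K_N(1+\rho)$. By (b), the condition number of $G_Z$ is at most $(1+\rho)^2/(1-\rho)^2=\kappa$. Inverting $G_Z$ in the final basis, we get

$$B^TG_Z^{-1}B=\lambda\sum_j\alpha_j\alpha_j^T+R^T(I+\rho Z)R .$$

Together with (c), this proves (3.2) and (3.3). Finally, the coordinates of $B\xi-G_0v_i$ with respect to $y_1,y_2$ form the vector $R\xi$. The same inversion then gives (3.4). □

**Theorem 3.1.** *If $N\le n-2$, then*

$$E_{-2}(N)\ge\rho^{N+1}/720 .$$

Proof. Put $\beta=\rho^{N+1}/10$. Give the method $f_0=l_0=1+2\beta$ and vectors $b,c$ with $B^TB=M^0$, and apply Lemma 3.2. By (3.3), $\Delta\ge\rho^N$ and $\|r_2\|\le1$. The two matrices

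$$Z=\pm\frac{\beta}{\rho\Delta}\,Z_R\tag{3.5}$$

have norm at most $0.1$. By (3.2) and Lemma 2.3, they give

$$m_{11}=2,\qquad m_{12}=-1\pm\beta,\qquad |m_{22}-1|\le0.1 .$$

Hence $\bar f=2\beta$ and $\bar l=2\beta\pm\beta$. We obtain two functions of $\mathcal C_{-2}$, one of each type in Lemma 2.2. They have the same $l$, and the method returns the same point for both. For one of them the error is at least $\beta/72$. □

**Comments.** 1) The proof uses only the number $l(\hat x)$. The bound therefore remains valid if an exact minimization over the hyperplane $l(x)=l(\hat x)$ is granted at the end.

2) Both functions are positive and satisfy $F(0)\le1$. The bound therefore also holds relative to the initial error.

3) The functions depend on $N$. Although $G$ is well conditioned, their profiles have a curvature of order $\rho^N$ at the minimum. The theorem concerns the worst case over the class, not the asymptotic behaviour on one fixed function.

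## 4. THE TRUNCATED CONJUGATE GRADIENT METHOD

In the singular case of [10], two cycles produce two points of the axis, and a search along the line through them finds $x^*$. We truncate both cycles and let one of them compute the direction of the axis. We assume that $c\ne0$, since otherwise the ordinary conjugate gradient method satisfies all the upper bounds below.

**Algorithm 4.1.** The parameters are positive integers $j_0,j,\nu$.

*Step 1:* Apply $j_0$ conjugate gradient steps to the system $Gv=c$, starting from $v=0$. Set $\hat u:=v/c^Tv$ and $x:=0$.

*Step 2:* Starting from $x$, apply $j$ conjugate gradient steps to the restriction of $\tilde F$ to the hyperplane $l=l(x)$. Denote the result again by $x$.

*Step 3:* Replace $x$ by a minimizer of $F$ on the line $x+\alpha\hat u$.

*Step 4:* If Step 3 has been performed $\nu$ times, return $x$. Otherwise go to Step 2.

**Comments.** 1) Step 2 is the projected recursion (3.5) of [10]. Only a fixed number of vectors is stored.

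2) The vectors $Gx$ and $G\hat u$ are combinations of known products, so $F$ is known along the whole line in Step 3. The algorithm uses at most $j_0+\nu j$ products.

3) If the infimum on the last line is not attained in $X$, we return a point whose value is arbitrarily close to it. This does not affect the bounds for $E_k(N)$.

Let $\hat x(t)$ be the point of the line in Step 3 at which $l=t$, and put $\eta_j=2\rho^j/(1-\rho^{2j})$.

**Lemma 4.1.** *We have $\|\hat u-u\|_G\le\eta_{j_0}\|u\|_G$. If Step 2 starts at a point $x$ with $l(x)=t'$, then*

$$\|\hat x(t)-x(t)\|_G\le\eta_j\|x-x(t')\|_G+\eta_{j_0}|t-t'|\,\|u\|_G.\tag{4.1}$$

Proof. By the classical Chebyshev estimate, $j$ conjugate gradient steps multiply the $G$-distance to the solution by at most $\tau_j=2\rho^j/(1+\rho^{2j})\le\eta_j$. This also holds on a hyperplane, since restriction does not increase the condition number.

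The vector $v$ is a $G$-orthogonal projection of $G^{-1}c$. Hence the sine of the $G$-angle between $v$ and $u$ is at most $\tau_{j_0}$, and its tangent is at most $\eta_{j_0}$. Since $\hat u-u$ is conjugate to $u$, this tangent equals $\|\hat u-u\|_G/\|u\|_G$. Now (4.1) follows from

$$\hat x(t)-x(t)=\hat x(t')-x(t')+(t-t')(\hat u-u).\qquad\square$$

**Theorem 4.1.** *If $N\ge2$ is even, then*

$$E_{-2}(N)\le\frac{8\rho^N}{(1-\rho^N)^2}.$$

*For $0<\varepsilon\le1$, the least number $N(\varepsilon)$ such that $E_{-2}(N(\varepsilon))\le\varepsilon$ satisfies*

$$\min\Big\{n,\frac{\log(1/\varepsilon)-7}{\log(1/\rho)}\Big\}-1\ \le\ N(\varepsilon)\ \le\ \min\Big\{n,\frac{\log(1/\varepsilon)+3}{\log(1/\rho)}+2\Big\}.\tag{4.2}$$

Proof. Take $j_0=j=N/2$ and $\nu=1$, and let $t^*=l(x^*)$. By (4.1) and (2.3), $\|\hat x(t^*)-x^*\|_G^2\le2\eta_j^2\|x^*\|_G^2$. By (2.2), the error of $\hat x(t^*)$ is at most $2\eta_j^2D$. This proves the first assertion.

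The bound just obtained is at most $\varepsilon$ when $\rho^N\le\varepsilon/10$, and $n$ products determine $G$. This gives the right-hand side of (4.2). The left-hand side follows from Theorem 3.1, since $\log720<7$. □

There is another natural way to use conjugate gradients. If $l_0=1$, the collinear scaling $w=x/l(x)$ of [5] turns $F$ into a quadratic function of $w$, to which a single conjugate gradient run can be applied. A small isolated eigenvalue is known to delay such a run [1]. Here the delay can triple the number of steps required for quadratic functions.

**Theorem 4.2.** *Let $0<\rho_1<\rho$. For every sufficiently large $N$ there is a function of $N+2$ variables in $\mathcal C_{-2}$ for which $N$ conjugate gradient steps in the variable $w$, started at zero, leave an error of at least $\rho_1^{2N/3}$.*

Proof. Choose $1<\kappa'<\kappa$ such that the corresponding ratio $\rho'$ exceeds $\rho_1$. Let $T$ be the Chebyshev polynomial of degree $N$ for $[1,\kappa']$, with extreme points $\lambda_0,\dots,\lambda_N$. Put

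$$\delta=(\rho')^{2N/3},\qquad H=\operatorname{diag}(\delta,\lambda_0,\dots,\lambda_N),\qquad w^*=\mu(1,\dots,1)^T,\qquad \mu^{-2}=\kappa(N+2).$$

Let $e$ be the first unit vector and let $l(x)=1+\tau e^Tx$. Define $F$ as $\frac12(w-w^*)^TH(w-w^*)$ plus the constant which makes $F(0)=1/(2\tau^2)$. The Hessian matrix of $l^2F$ is

$$G=H+ee^T-\tau\big(e\,w^{*T}H+Hw^*e^T\big).$$

For large $N$ the spectrum of $H+ee^T$ lies in $[1,\kappa']$. Since $D=\frac12\|w^*\|_G^2$, we have $F\in\mathcal C_{-2}$ for small $\tau>0$.

The error after $N$ steps is

$$\tfrac12\mu^2\Big(\delta\,\pi(\delta)^2+\sum_i\lambda_i\pi(\lambda_i)^2\Big),$$

where $\pi$ is a polynomial of degree at most $N$ with $\pi(0)=1$. On $[0,\delta]$, the Lagrange polynomials for the nodes $\lambda_i$ have constant signs and decreasing absolute values, and these absolute values add up to $|T|$. All zeros of $T$ exceed one, so $|T(\delta)|\ge(1-N\delta)|T(0)|$. Hence

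$$|1-\pi(\delta)|\le\big(|T(0)|-|T(\delta)|\big)\max_i|\pi(\lambda_i)|\le N\delta(\rho')^{-N}\max_i|\pi(\lambda_i)| .$$

Thus either $\pi(\delta)\ge1/2$ or $\max_i|\pi(\lambda_i)|\ge\sqrt\delta/(2N)$. In both cases the error is at least $\mu^2\delta/(8N^2)$, which exceeds $\rho_1^{2N/3}$ for large $N$. □

## 5. RANDOMIZED METHODS

For randomized methods the function must be chosen in advance. As in [3], we use Wishart matrices, whose unexplored part is again a Wishart matrix. An additional difficulty is that $f_0$ and $l_0$ must be correlated with $G$, and so they reveal information about it.

Let $\mathcal W(n,n')$ be the distribution of $W=\Gamma\Gamma^T$, where $\Gamma$ is an $n\times n'$ matrix of independent standard normal variables and $n'>n$. We need three facts. The first two follow from Theorems 3.2.10 and 3.2.11 of [12], and the third is in [2].

(W1) Let $(w,z^T)$ be the first row of $W$. Then $w$, $z/\sqrt w$ and the Schur complement of $w$ are independent. Their distributions are $\chi^2_{n'}$, standard normal and $\mathcal W(n-1,n'-1)$.

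(W2) Let $Q$ have two orthonormal columns, and put $\mu=n'-n+2$ and $\Xi=\mu Q^TW^{-1}Q$. Then $\mu\Xi^{-1}$ has the distribution $\mathcal W(2,\mu)$. Thus $\Xi\to I$ in probability as $\mu\to\infty$, and the density of $\Xi$ is proportional to

$$(\det\Xi)^{-(\mu+3)/2}\exp\big(-\tfrac\mu2\operatorname{tr}\Xi^{-1}\big).\tag{5.1}$$

(W3) If $n\to\infty$ and $n/n'\to\theta^2$, where $0<\theta<1$, the extreme eigenvalues of $W/n'$ tend in probability to $(1\pm\theta)^2$.

**Theorem 5.1.** *Let $0<\rho_1<\rho$. There is a constant $C$, depending only on $\rho$ and $\rho_1$, with the following property. If $N\ge C$ and $n\ge CN$, then for every randomized $N$-step method there is a function in $\mathcal C_{-2}$ on which its error is at least $\rho_1^N/72$ with probability at least $1/3$.*

Proof. Choose $\rho_1<\rho_2<\theta<\rho$ and put $\beta=\rho_1^N$. We first take $n=C_0N$, where the integer $C_0$ is fixed in (b). The terms $o(1)$ refer to $N\to\infty$ and are uniform in the method.

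(a) Let $n'=\lceil n/\theta^2\rceil$, let $\mu G$ have the distribution $\mathcal W(n,n')$, and fix $B$ with $B^TB=M^0$. Let $\Omega$ be the event that the entries of $M-M^0$ are at most $0.1$ in absolute value and the spectrum of $G$ lies in

$$\Lambda=\Big[\frac{(1-\rho)^2}{1-\theta^2},\ \frac{(1+\rho)^2}{1-\theta^2}\Big].$$

By (W2) and (W3), $P(\Omega)=1-o(1)$. Choose $J\in\{1,3\}$ uniformly and independently, and put

$$f_0=2\beta+\langle m_{11}/2\rangle,\qquad l_0=J\beta+\langle-m_{12}\rangle,\tag{5.2}$$

where $\langle\cdot\rangle$ denotes rounding up to a multiple of $\beta/10$. On $\Omega$, Lemma 2.2 applies and $F\in\mathcal C_{-2}$.

Put $\hat J=1$ if $l(\hat x)>12/5$ and $\hat J=3$ otherwise. We shall prove that $P(\hat J\ne J)\ge1/2-o(1)$. We may fix the random choices of the method, extend it arbitrarily to inputs outside the class, and suppose that its vectors $v_i$ are orthonormal.

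(b) Fix a value $y$ of the pair $(f_0,l_0)$. Run the method with the input $y$ on the random matrix $G$, without conditioning on (5.2). Let $W_i$ be the Schur complement in $G$ of the block belonging to $v_1,\dots,v_i$. By (W1), orthogonal invariance and induction, the distribution of $\mu W_i$ given the first $i$ products is $\mathcal W(n-i,n'-i)$. Block elimination gives

$$M=M_i+R_i^TW_i^{-1}R_i,\qquad R_0=B,$$

where $M_i$ and $R_i$ are determined by these products. More precisely, take $v_{i+1}$ as the first coordinate vector. Let $(w,z^T)$ be the first row of $\mu W_i$ and put $\zeta=z/w$. Then $R_{i+1}=[-\zeta,\ I]R_i$.

If $R_i$ has rank two, its range has an orthonormal basis $(\cos\phi,\ \sin\phi\,p_1)$, $(0,\ p_2)$, where $p_1,p_2$ are orthonormal. Let $\zeta'$ be the component of $\zeta$ orthogonal to $p_1,p_2$. Then

$$\frac{\det R_{i+1}^TR_{i+1}}{\det R_i^TR_i}=(\sin\phi-\cos\phi\,p_1^T\zeta)^2+\cos^2\phi\,\|\zeta'\|^2\ge\min(1,\|\zeta'\|^2)-|p_1^T\zeta| .$$

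Conditionally, $\|\zeta'\|^2$ is distributed as $\chi^2_{n-i-3}/\chi^2_{n'-i}$ and $(p_1^T\zeta)^2$ as $\chi^2_1/\chi^2_{n'-i}$. Suppose that $C_0$ and $N$ are large. By the exponential tail bounds for $\chi^2$, the above ratio is at least $\rho_2^2$ except with probability $e^{-\gamma n}$, where $\gamma>0$ depends only on $\theta$ and $\rho_2$. So the event

$$A_y=\{\det R_N^TR_N\ge\rho_2^{2N}\}$$

fails with probability at most $Ne^{-\gamma n}$. Only $O(\beta^{-2})$ values of $y$ can occur on $\Omega$. We fix $C_0$ so large that also $\gamma C_0>2\log(1/\rho_1)$. The sum of the failure probabilities over these values is then $o(1)$.

(c) Let $S_{y,J}$ be the set of matrices $M$ for which (5.2) gives $y$. It places no restriction on $m_{22}$, and $S_{y,3}$ arises from $S_{y,1}$ by adding $2\beta$ to $m_{12}$.

Condition on the products in the run with input $y$, and suppose that $A_y$ holds. The guess $\hat J_y$ of this run is then fixed. Write $R_N=QR$, where $Q$ has two orthonormal columns. Then $M=M_N+R^T\Xi R$, where $\Xi=Q^TW_N^{-1}Q$ has the density (5.1). By Lemma 2.3, a translation of $\Xi$ by one of the matrices $\pm(2\beta/\Delta)Z_R$ carries $S_{y,\hat J_y}$ onto $S_{y,4-\hat J_y}$. The norm of this translation is at most $2(\rho_1/\rho_2)^N$.

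On $\Omega$, the spectrum of $\Xi$ lies in $\Lambda^{-1}$, because $W_N^{-1}$ is a diagonal block of $G^{-1}$. Near the compact set of such matrices, the logarithm of (5.1) has a gradient of norm $O(N)$. The translation therefore changes the density there by a factor $1+o(1)$. Thus the conditional probabilities satisfy

$$P(M\in S_{y,4-\hat J_y})\ge(1-o(1))\,P(M\in S_{y,\hat J_y},\ \Omega).$$

(d) Integrate this inequality over $A_y$, sum over the values $y$ counted in (b), and divide by two. We get

$$P(\hat J\ne J)\ge(1-o(1))\,P(\hat J=J,\ \Omega)-o(1).$$

Hence $P(\hat J\ne J,\ \Omega)\ge1/2-o(1)$. By Lemma 2.2 and averaging, some function arising on $\Omega$ has the required property.

If $n>C_0N$, add to $\tilde F$ the term $\frac12a\|x'\|^2$ in the remaining variables $x'$, with a fixed $a\in\Lambda$. This changes neither $M$ nor the available information, so the same argument applies. □

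## 6. FURTHER MODEL FUNCTIONS

We turn to the other models proposed in Section 5 of [10]. Recall that our methods are given the function $l$. The gain over the conic case comes from repeating Steps 2 and 3, since each line search moves the hyperplane closer to $x^*$.

Let $t^*=l(x^*)$, and let $S>0$ satisfy $S\ge\|x^*\|_G$. In the $i$-th performance of Step 3, let $\hat t$ be the value of $l$ at the point found, and put

$$\varepsilon_i=\|\hat x(t^*)-x^*\|_G/S,\qquad \delta_i=|\hat t-t^*|\,\|u\|_G/S .$$

**Lemma 6.1.** *Let $p\ge2$ and $K\ge1$. Suppose that*

$$\delta_i\le K\varepsilon_i^{2/p}\quad\text{whenever }\varepsilon_i\le1\text{ and }\eta_{j_0}\le1/K.\tag{6.1}$$

*For large $N$, the parameters of Algorithm 4.1 can be chosen so that it uses at most $N$ products and*

$$\varepsilon_\nu^2\le\rho^{Np/(p-1)-C\sqrt N}.$$

*The parameters depend only on $N$ and $p$. The constant $C$ and the threshold for $N$ depend only on $p,K,\rho$.*

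Proof. Take $\nu=j$ and $j_0=j+\lceil(1-2/p)j^2\rceil$, where $j$ is the largest integer for which $j_0+j^2\le N$. Then $2j^2=Np/(p-1)-O(\sqrt N)$. For large $N$ we have

$$9K\rho^j\le1,\qquad \eta_j\le3\rho^j,\qquad \eta_{j_0}\le3\rho^j\rho^{(1-2/p)j^2}.$$

Put $\bar\varepsilon_i=(9K\rho^j)^i$, so that $\rho^{j^2}\le\bar\varepsilon_i\le1$ for $i\le j$. By (4.1) and (2.3), $\varepsilon_1\le\eta_j+\eta_{j_0}\le\bar\varepsilon_1$. If $\varepsilon_i\le\bar\varepsilon_i$, then Lemma 4.1 and (6.1) give

$$\varepsilon_{i+1}\le\eta_j(\varepsilon_i+\eta_{j_0}\delta_i)+\eta_{j_0}\delta_i\le3\rho^j\bar\varepsilon_i+2K\eta_{j_0}\bar\varepsilon_i^{\,2/p}\le(3+6K)\rho^j\bar\varepsilon_i\le\bar\varepsilon_{i+1}.$$

Hence $\varepsilon_\nu^2\le(9K)^{2j}\rho^{2j^2}$. □

**Theorem 6.1.** *If $k<-2$, no function (2.1) with $c\ne0$ is cupped. If $k>-2$, there is a constant $C$, depending only on $k$ and $\kappa$, such that*

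$$\rho^{2N+2}\le E_k(N)\le\rho^{2N-C\sqrt N}\qquad\text{for }C\le N\le n-3.$$

Proof. Let $k\ne-2$ and $c\neq0$. We have $h'=t^{k-1}(tq'+kq)$, and the quadratic polynomial in parentheses has the leading coefficient $(k+2)\|u\|_G^2/2$. If $F$ is cupped, then $h'$ has the sign of $t-t^*$ for all $t>0$. This forces $k>-2$, and the second root of the polynomial must be nonpositive. Consequently,

$$|h'(t)|\ge\tfrac12(k+2)\|u\|_G^2\,t^k|t-t^*|.\tag{6.2}$$

We verify (6.1) with $p=2$ and $S=\|x^*\|_G$, the case $x^*=0$ being trivial. The function $\hat h(t)=F(\hat x(t))\ge h(t)$ tends to infinity with $t$. Extend $h$ and $\hat h$ to $t=0$ by their limits, and let $\hat t$ minimize $\hat h$ on $[0,\infty)$. The value $\hat t=0$ causes no difficulty, because Step 2 uses only $\tilde F$.

Put $d=|\hat t-t^*|$ and $t_1=\max(\hat t,t^*)$. The interval $[t_1-d/2,t_1]$ lies between $\hat t$ and $t^*$ and is contained in $[t_1/2,t_1]$. Let $t_2$ be its endpoint nearer to $t^*$. Integrating (6.2) over this interval and using the monotonicity of $h$, we get

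$$h(\hat t)-h(t_2)\ge(k+2)\,2^{-|k|-4}\,t_2^k\,S^2\delta_i^2 .$$

On the other hand, (2.2) and Lemma 4.1 give

$$h(\hat t)\le\hat h(t_2)\le h(t_2)+\tfrac12t_2^kS^2(\varepsilon_i+\eta_{j_0}\delta_i)^2 .$$

Thus $2\delta_i/K\le\varepsilon_i+\eta_{j_0}\delta_i$, where $K^2=2^{|k|+5}/(k+2)$. This implies (6.1). The final error is at most $D\varepsilon_\nu^2$, so Lemma 6.1 gives the upper bound.

For the lower bound, take $l\equiv1$ and $\|b\|^2=2$. Let $B=[b,b']$, where $b'$ is a unit vector orthogonal to $b$. Apply Lemma 3.2 to the $N+1$ vectors $v_1,\dots,v_N,\hat x$, and take $G=G_0$. Then $D=1$. By (3.3) and (3.4), the error is at least $\|r_1\|^2/2\ge\Delta^2/2\ge\rho^{2N+2}$. □

The exponent $-2$ is exceptional because the level curves of $\varphi(y,t)=y/t^2$ are parabolas, so the graph of $q$ can follow one of them arbitrarily closely. The last theorem treats a contact of finite order.

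Let $\varphi(y,t)$ be infinitely differentiable for real $y$ and $|t|<1$, and let $\sigma=\partial\varphi/\partial y>0$. Let $q_0$ be a quadratic polynomial with $q_0''=1$ such that

$$h_0(t)=\varphi(q_0(t),t)=h_0(0)+at^p+O(t^{p+1}),\qquad a>0,\quad p\ge2\text{ even}.\tag{6.3}$$

The position $t=0$ and the condition $q_0''=1$ only fix the origin and the scale of $l$. For $\tau>0$, consider the functions $\varphi(\tilde F,l)$, with $c\ne0$ and $|l_0|\le\tau$, on the slab $X=\{x:|l(x)|\le\tau\}$. Let $\mathcal K_\tau$ consist of those which satisfy the following conditions:

- the function is cupped on $X$ and $\|x^*\|_G\le2$;
- the condition number of $G$ is at most $\kappa$;
- the coefficients of $q-q_0$ are at most $\tau$ in absolute value.

Define $E(N)$ for $\mathcal K_\tau$ as in Section 2, the methods now being given $\varphi,q_0,\tau$ in place of $k$.

**Theorem 6.2.** *For every sufficiently small $\tau$ there is a constant $C$, independent of $n$ and $N$, such that*

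$$C^{-1}\rho^{Np/(p-1)}\le E(N)\le\rho^{Np/(p-1)-C\sqrt N}\qquad\text{for }C\le N\le n-3 .$$

Proof. All constants below depend only on $\varphi,q_0,\tau,\kappa$.

(a) For small $\tau$, every profile in the class satisfies $h^{(p)}\ge a$ on $[-\tau,\tau]$. It is monotone on each side of $t^*$. Its $p$-th difference with the step $(t-t^*)/p$ therefore gives

$$a\,|t-t^*|^p/p^p\le2^p\big(h(t)-h(t^*)\big).$$

Take $S=2$. If $\varepsilon_i\le1$, then $h(\hat t)\le F(\hat x(t^*))\le h(t^*)+O(\varepsilon_i^2)$ by (2.2). Since $\|u\|_G^2=q''$ is bounded, (6.1) holds. The final error is $O(\varepsilon_\nu^2)$, and Lemma 6.1 gives the upper bound.

(b) Let $B=[c,b']$ have orthonormal columns, and put

$$l(x)=c^Tx,\qquad \tilde F(x)=q_0(0)+\tfrac12+q_0'(0)\,l(x)-b'^Tx+\tfrac12x^TGx .$$

Apply Lemma 3.2 to $v_1,\dots,v_N,\hat x$. Put $\beta=\rho^{N+2}\le\rho\Delta$ and $\delta=\beta^{1/(p-1)}$. The matrix $Z=0$ and the two matrices (3.5) give three functions $F_0,F_+,F_-$, for which the method returns the same point. The term $q_0'(0)\,l$ does not move the axis. By (3.2) and Lemma 2.3, the corresponding polynomials $q$ are $q_0$ and

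$$q_\pm(t)=q_0(t)\mp\beta(t+\omega)+\tfrac12\beta^2 .$$

For small $\tau$ we have $F_0\in\mathcal K_\tau$. If the error for $F_0$ exceeds $\delta^p$, the lower bound is proved. Otherwise let $\hat t=l(\hat x)$. From (6.3), (2.2) and $\sigma>0$ we get

$$\hat t=O(\delta),\qquad \|\hat x-G_0^{-1}(\hat tc+b')\|_{G_0}^2=O(\delta^p).$$

By (3.4) and (2.4), this squared norm is at least

$$\|\hat tr_1+r_2\|^2=(\hat t+\omega)^2\|r_1\|^2+\Delta^2/\|r_1\|^2\ge2\beta\,|\hat t+\omega| .$$

Since $\delta^p=\beta\delta$, it follows that $\omega=O(\delta)$.

(c) The profiles of $F_\pm$ can now be written as $h_\pm=h_0\mp\beta\chi_\pm$. As $N\to\infty$, the functions $\chi_\pm$ tend to $t\,\sigma(q_0(t),t)$ in $C^2[-\tau,\tau]$, uniformly in the method. So for small $\tau$ and large $N$, the derivative $\chi_\pm'$ lies between two positive constants and $\chi_\pm''$ is bounded.

At any zero $t$ of $h_\pm'$, the number $\pm t$ is therefore positive and of exact order $\delta$. There $h_0''$ is positive of exact order $\delta^{p-2}$, while $\beta=\delta^{p-1}$, so $h_\pm''>0$. Since $h_\pm'(-\tau)<0<h_\pm'(\tau)$, both functions are cupped. By (2.3), applied to $\tilde F-q_0'(0)\,l$, we have $\|x^*\|_G^2\le1+2\beta|\omega|+\tau^2\le4$. Thus $F_\pm\in\mathcal K_\tau$.

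Suppose that $\hat t\le0$. The function $h_+$ decreases on $[-\tau,0]$, and $h_+'\le-c_1\beta$ on $[0,c_2\delta]$ for some constants $c_1,c_2>0$. The error for $F_+$ is then at least $c_1c_2\delta^p$. If $\hat t\ge0$, the same argument applies to $F_-$. □

Every even $p$ occurs, for example for $\varphi(y,t)=y-t^2/2+t^p$ and $q_0(t)=t^2/2$. Table 1 lists the optimal worst-case factor per step of deterministic methods, that is, the limit of the $N$-th root of the optimal error as $N\to\infty$ with $n\ge N+3$.

**Table 1**

| class | factor per step | steps relative to the quadratic case |
|---|---|---|
| quadratic functions | $\rho^2$ | $1$ |
| cupped $\tilde F l^k$, $k>-2$ | $\rho^2$ | $1$ |
| $\mathcal K_\tau$ with (6.3) | $\rho^{p/(p-1)}$ | $2-2/p$ |
| cupped $\tilde F/l^2$ | $\rho$ | $2$ |
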